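# Covering a union of N triangles by O(√N) "convex recursive deletion" (CoRD) regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A union of $k$ convex recursive deletion (CoRD) regions can be implemented by a three-layer perceptron with $k$ neurons in its second layer. We ask how large $k$ must be. We show that every union of $N$ triangles in the plane is exactly the union of at most $84\sqrt N+1$ CoRD regions, and that the order $\sqrt N$ is best possible. The CoRD regions may overlap and may use new lines, and for one of them we do not bound the number of lines in terms of $N$.

For the $M\times M$ checkerboard, the least number of CoRD regions has order $M^{2/3}$. The square root law fails in higher dimensions: $N$ disjoint tetrahedra can require $\frac12N^{0.569}$ regions, and for simplices the exponent tends to 1 with the dimension.

## §1 Introduction

A *neuron* on $\mathbf R^n$ is the indicator function of a closed half-space. A *two-layer perceptron* feeds one layer of neurons to a single output neuron, and a *three-layer perceptron* has a second layer in between. A network *implements* the set on which its output is 1.

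Two layers do not suffice for every polygonal region, see [1]. Three do: write the region as a union of convex polygons, give each a neuron in the second layer, and let the output neuron take their OR [8].

### CoRD Regions

Let $C_1\supset\dots\supset C_p$, with $p$ even, be finite intersections of open or closed half-spaces. The set
$$(C_1\setminus C_2)\cup\dots\cup(C_{p-1}\setminus C_p)$$
is a *CoRD region*.

We use an equivalent description. A *list* is a sequence of open or closed half-spaces $H_1,\dots,H_m$, followed by $H_{m+1}=\mathbf R^n$, each colored Black or White. Put
$$K_0=\mathbf R^n,\qquad K_j=K_{j-1}\setminus H_j,\qquad D_j=K_{j-1}\cap H_j.\tag{1.1}$$
The convex sets $D_j$ are the *caps*, and $D_j$ takes the color of $H_j$. A set is a CoRD region exactly when it is the union of the Black caps of a list. Indeed, the $K_j$ at which the color changes form a nest. Conversely, one lists the complements of the half-spaces defining $C_1$ in White, those for $C_2$ in Black, and so on.

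CoRD regions are two-layer implementable [13], since the sign of $\sum\pm2^{-j}\mathbf 1_{H_j}$, with $+$ for Black, gives the color. Cabrelli, Molter and Shonkwiler [2] give an algorithm for the weights. They observe that it extends to three layers for a region presented as a disjoint union of CoRD regions, and relate this to the size of the second layer. They do not ask how many regions such a presentation needs.

An OR is unaffected by overlaps, so we define
$$\kappa(S)=\text{the least number of CoRD regions whose union is }S.$$
With convex pieces, $N$ disjoint triangles need $N$ pieces, and we know of no earlier sublinear bound for $\kappa$. We prove the following.

1. Every union of $N$ triangles in the plane has $\kappa\le84\sqrt N+1$ (Theorem 1). By triangulation, a compact polygonal region with $E$ edges has $\kappa=O(\sqrt E)$.
2. Both orders are sharp, and the exponent $1/2$ fails for unions of simplices in every dimension $n\ge3$ (Theorem 2).
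3. The $M\times M$ checkerboard has $\kappa$ of order $M^{2/3}$ (Theorem 3).

The upper bounds save second-layer neurons at the cost of a larger first layer. The lower bounds apply to all unions of CoRD regions, disjoint or not, but not to arbitrary three-layer networks.

The closest earlier results concern classes separated by a gap. Nested convex hulls separate any two disjoint finite sets [11]. A theorem of Hanin and Sellke [5], used below, implies that one CoRD region separates any two disjoint compact sets. Thus the difficulty in an exact representation lies at the boundary.

## §2 Covering Construction

Let $S=\Delta_1\cup\dots\cup\Delta_N$, where the $\Delta_i$ are closed nondegenerate triangles, possibly overlapping. We cover the parts of the $\Delta_i$ near their boundaries by many small or thin triangles, which fall into $O(\sqrt N)$ groups. Within a group they can be cut off one after another, so their union is a CoRD region. One more region covers the rest.

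Call the vertices of the $\Delta_i$ *corners*. Rotate the plane so that distinct corners have distinct abscissas and distinct ordinates.

Take the open sides which have their triangle above them, and merge those that are collinear and overlap. The resulting open segments are the *floors*, and the lines containing them are *floor lines*. Collinear floors are disjoint. At each point of a floor, $S$ contains a small half-disc on the upper side. There are at most $3N$ corners and at most $3N$ floors.

A *flag* $u=(p_u,\theta_u)$ is a point together with a finite slope. Its *line* passes through $p_u$ with that slope, and $x_u$ denotes the abscissa of $p_u$. A corner *owns* the flags at that point. A floor owns the flags with point on the floor and slope equal to that of the floor.

Let $F$ be a finite set of flags, with owners taken either all among the corners or all among the floors. For $x_u<x_v$, let $s$ be the slope of the chord $p_up_v$, and define
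$$u\prec v\iff\theta_u\ge s\ge\theta_v\ \text{ and }\ \theta_u>\theta_v,\tag{2.1}$$
$$u\lhd v\iff\theta_u\le s\le\theta_v\ \text{ and the owners differ.}\tag{2.2}$$

Both relations are transitive, because the slope of $p_up_w$ is a weighted mean of those of $p_up_v$ and $p_vp_w$. For (2.2), note also that if $u\lhd v\lhd w$ and one floor owned $u$ and $w$, it would own $v$. In a chain of either relation the owners are distinct. These chains are versions of the concave and convex sequences of Erdős and Szekeres [4].

**Rule 1:** While the remaining flags contain a $\lhd$-chain with more than $3\sqrt N$ members, remove every flag belonging to an owner of that chain. Call the set of removed flags $F^\vee$ and the rest $F^\wedge$.

**Rule 2:** Group the flags of $F^\vee$ by the length of the longest $\prec$-chain in $F^\vee$ ending at them. Group $F^\wedge$ likewise, using $\lhd$.

Rule 2 is Mirsky's decomposition [9]. No two flags of a $\vee$-group are related by $\prec$, and no two of a $\wedge$-group by $\lhd$.

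### 2.1 *Covering algorithm*

A *round* applies Rules 1 and 2 to one set of flags and turns each group into a CoRD region contained in $S$.

*Step 1.* In eight rounds, cover each $\Delta_i$ near its corners.

*Step 2.* In six rounds, cover each $\Delta_i$ near the rest of its boundary.

*Step 3.* Cover what remains by one CoRD region.

The flags and regions are specified in Section 2.3.

### 2.2 *Counting and ordering*

**Lemma 1.** *A round has at most $6\sqrt N$ groups.*

*Proof.* There are at most $3\sqrt N$ $\wedge$-groups, and Rule 1 acts at most $\sqrt N$ times. It therefore suffices to show that a $\prec$-chain shares at most three owners with a $\lhd$-chain. Suppose the owners of $u_1\prec u_2\prec u_3\prec u_4$ all occur in one $\lhd$-chain.

If they are corners, the successive chord slopes satisfy $s_1\ge\theta_{u_2}>\theta_{u_3}\ge s_3$. The $\lhd$-chain gives $s_1\le s_3$, a contradiction.

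If they are floors, let the lines of $u_i$ and $u_{i+1}$ cross at abscissa $\xi_i$. Under either relation, the lines of two related flags of different slopes cross weakly between their abscissas. Hence $\xi_1\le x_{u_2}<x_{u_3}\le\xi_3$. Slopes do not decrease along the $\lhd$-chain, so it visits these floors in reverse order. This gives $\xi_3\le\xi_1$, again a contradiction. ▮

In a triangle $T$ with no vertical side, the *base* joins the leftmost and rightmost vertices, and the third vertex is the *tip*. We call $T$ a $\vee$-triangle if its tip is below the base. In that case $U(T)$ is the set of points on or above all three side lines. For a $\wedge$-triangle, exchange "above" and "below".

**Lemma 2.** *If $T_1,\dots,T_r$ are $\vee$-triangles and $T_j\subset U(T_i)$ whenever $i<j$, their union is a CoRD region.*

*Proof.* For each $T_i$ in turn, list in White the open half-planes below the two sides through its tip. Then list in Black the closed half-plane below its base. End with the whole plane in White.

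The $i$th Black cap lies in $T_i$. A point of $T_j$ lies in the $j$th Black half-plane and in no earlier White one, so it is Black. ▮

An *item* consists of a set of points and a set of non-vertical lines, with every one of the points on every one of the lines. One item is *above* another if its points are on or above all lines of the other. The next lemma is a form of Rose's theorem [12] that, for two commodities, revealed preference without 2-cycles has no cycles.

**Lemma 3.** *Suppose that of any two items in a finite family, at least one is above the other. Then they can be ordered so that each is above all earlier ones.*

*Proof.* By induction it suffices to find an item which all the others are above. If there is none, we obtain a cycle of distinct items, with a point $q_i$ and a line $L_i$ from each, such that $q_{i+1}$ is strictly below $L_i$. Note that $q_i\in L_i$.

Traverse the vertices of the lower convex hull of the $q_i$ from left to right, choosing one index at each. Each chosen line has some point strictly below it, so it passes strictly above the left or right neighboring vertex. For the first vertex this must be the right neighbor, and for the last the left. Hence two consecutive vertices are each strictly below the other's line, contrary to hypothesis. ▮

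We also use the mirror images of Lemmas 2 and 3.

### 2.3 *Proof of the covering algorithm*

**Theorem 1.** *A union of $N$ closed nondegenerate triangles in the plane is the union of at most $84\sqrt N+1$ CoRD regions. With one region excepted, these use $O(N^3)$ half-planes in total.*

*Proof.*

**Step 1: corners.** Call a slope *critical* if it is $\pm1$ or the slope of a line through two corners. Let $-1=t_0<\dots<t_r=1$ be the critical slopes in $[-1,1]$, and put $\mu_j=(t_j+t_{j+1})/2$. Fix $\delta>0$ less than half the distance between any two critical slopes.

For a corner $p$ and $0\le j<r$, define the wedge
$$W(p,j)=\{p+\lambda(1,\theta):\lambda\ge0,\ t_j\le\theta\le\mu_j\}.$$
Let $F$ consist of the flags $u=(p,t_j)$ whose wedge lies in the angle at $p$ of some $\Delta_i$ with corner $p$.

Cut a triangle $T_u$ with vertex $p$ from this wedge, as follows.

- In a $\vee$-group, cut along the line of slope $t_{j+1}-\delta$ through $p+\varepsilon(1,t_j)$.
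- In a $\wedge$-group, cut along the line of slope $t_j-\delta$ through $p+\varepsilon(1,\mu_j)$.

The named point is the tip, and the triangle has the type of its group. As $\varepsilon\to0$, the triangle shrinks to $p$ with fixed side slopes. In particular $T_u\subset S$ for small $\varepsilon$. Attach to $u$ the item consisting of the tip and the two side lines through it.

Consider a $\vee$-group. We claim that for small $\varepsilon$:

(a) if the item of $v$ is above that of $u\ne v$, then $T_v\subset U(T_u)$;

(b) for any two flags $u,v$, either $T_v\subset U(T_u)$ or $T_u\subset U(T_v)$.

Given these, (b) allows us to apply Lemma 3 to the items. Then (a) and Lemma 2 show that $\bigcup T_u$ is a CoRD region.

Write $u=(p,t_j)$ and $v=(q,t_l)$. First let $p=q$ and $j<l$. The side lines of $T_u$ pass through or below $p$ and have slopes less than $t_l$. Thus $T_v\subset U(T_u)$. The tip of $T_u$ is strictly below the line of $v$, so the item of $u$ is not above that of $v$.

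Now let $p$ be to the left of $q$. The chord slope $s$ is critical, and for small $\varepsilon$ the following hold.

- If $s>t_j$, then $s\ge t_{j+1}$ and $T_v\subset U(T_u)$.
- If $s\le t_j$, the tip of $T_v$ is strictly below the steepest side line of $T_u$.
- If $s<t_l$, then $T_u\subset U(T_v)$. This also holds if $s=t_l\le t_j$, since $T_u$ then lies on or above the line of $v$ and strictly above the two steeper side lines of $T_v$.
- If $s>t_l$, or $s=t_l>t_j$, the tip of $T_u$ is strictly below the line of $v$.

This proves (a). Both containments fail only when $t_j\ge s>t_l$, which would give $u\prec v$. This proves (b).

For a $\wedge$-group we check the mirror statements. If $p=q$ and $j<l$, the side lines of $T_v$ pass through or above $p$ with slopes greater than $\mu_j$. So $T_u\subset U(T_v)$, while the tip of $T_v$ is strictly above the side line of $T_u$ of slope $\mu_j$. If $p$ is to the left of $q$, then for small $\varepsilon$:

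- $T_v\subset U(T_u)$ when $s<t_j$. Otherwise the tip of $T_v$ is strictly above the side line of $T_u$ of slope $t_j-\delta$.
- $T_u\subset U(T_v)$ when $s>t_l$. Otherwise the tip of $T_u$ is strictly above the side line of $T_v$ of slope $\mu_l$.

Both containments fail only when $t_j\le s\le t_l$, that is, when $u\lhd v$. So this group also gives a CoRD region.

Perform this round in each of the eight coordinate systems $(\pm x,\pm y)$, $(\pm y,\pm x)$. The lines of critical slope through a corner divide the angles there into sectors. Each sector is the union of two wedges from these rounds. Thus each $\Delta_i$ is covered near its corners.

**Step 2: sides.** Call a point of a floor *protected* if the regions constructed contain a half-disc centered there on the upper side of that floor. The protected points form an open subset of the floor. By Step 1 they include all points sufficiently near its ends.

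Let $F$ be a finite set of floor flags with distinct points. For each $u$, let $\sigma_u$ be a compact segment of its floor, with $p_u$ in its relative interior, that meets no floor lines except those through $p_u$. We show that one round protects the relative interiors of all the $\sigma_u$.

Take a $\vee$-group. If two of its flags have different lines, one of the points is strictly above the other's line. This is clear for parallel lines or equal abscissas, and otherwise follows from (2.1).

For each line $L$ of the group, let $P_L$ be the union of its segments $\sigma_u$. Given two such lines, all flag points of at least one are strictly above the other, since otherwise we could choose a pair contradicting the last paragraph. By the choice of the $\sigma_u$, the same holds for the sets $P_L$.

Order the items $(P_L,\{L\})$ by Lemma 3. A segment $\sigma_u$ is then on or above each earlier line, and not contained in it. Its interior point $p_u$ is therefore strictly above that line, and hence so is all of $\sigma_u$.

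For each component $[b,c]$ of $P_L$, written from left to right, choose $c'$ on its floor slightly beyond $c$. Do this so that the segments $[b,c']$ on $L$ remain disjoint and strictly above all earlier lines. Use the $\vee$-triangle with vertices
$$b,\qquad c,\qquad c'+(0,\varepsilon).$$
As $\varepsilon\to0$, it collapses to $[b,c']$ and its side lines tend to $L$. For small $\varepsilon$ it therefore lies in $S$, and its set $U$ contains all triangles on later lines.

Order the triangles on one line from right to left. To the left of $b$, the other two side lines lie below $L$, so $U$ also contains the later triangles on $L$. Lemma 2 applies.

In a $\wedge$-group, flags on the same line have the same floor, by (2.2). Thus the convex hull of $P_L$ is a compact segment of one floor. The mirror argument orders the lines so that each such segment is strictly below all earlier lines. Use the $\wedge$-triangle with this segment as base and tip at height $\varepsilon$ above its midpoint. For small $\varepsilon$ it lies in $S$, and the mirror image of Lemma 2 applies. This proves the assertion about one round.

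A *crossing* is a point of a floor lying on a different floor line. In the first round, take at each crossing the flag of least slope among the floors containing it, with a short segment $\sigma_u$. In the second, take the flag of greatest slope. The two upper half-discs together contain an upper half-disc for every intermediate slope. So all crossings are now protected on all floors.

The unprotected part of each floor is now compact and contains no crossing. Between consecutive crossings or ends, enclose it in the interior of one compact segment avoiding those crossings and ends. A third round, with flags at the midpoints, protects the rest. Three more rounds with $y$ replaced by $-y$ deal with the sides that have their triangle below them.

**Step 3: interior.** Every point of $\partial\Delta_i$ now has a covered neighborhood in $\Delta_i$. The closure $A$ of the uncovered part of $S$ is therefore a compact subset of the interior of $S$. Put $f(z)=\operatorname{dist}(z,\mathbf R^2\setminus S)$, and choose $\eta>0$ with $f\ge3\eta$ on $A$. Let $Q$ be a closed square containing $S$.

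A *max-min string* is obtained from an affine function by finitely many operations $g\mapsto\max(\ell,g)$ or $g\mapsto\min(\ell,g)$, with $\ell$ affine. By [5, Proposition 3], every continuous function on a compact subset of $\mathbf R^n$ is a uniform limit of such strings. Choose one with $|f-g|\le\eta$ on $Q$. Then
$$A\subset Q\cap\{g>\eta\}\subset S.$$
The middle set is a CoRD region. A maximum puts the Black set $\{\ell>\eta\}$ at the head of a list, and a minimum puts the White set $\{\ell\le\eta\}$ there. Intersecting with $Q$ adds four White half-planes at the head.

There were fourteen rounds, so Lemma 1 gives the bound $84\sqrt N+1$. Each round has $O(N^3)$ flags and uses at most three half-planes per flag. ▮

### 2.4 *Optimality of the construction*

**Theorem 2.**

(a) *For every $k\ge1$, there are $k^2$ disjoint triangles whose union has $\kappa\ge k/2$. There is also a simple polygon with at most $2k^2+2$ edges and $\kappa\ge k/2$.*

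(b) *For every $n\ge3$ and infinitely many $N$, there are $N$ disjoint simplices in $\mathbf R^n$ whose union has $\kappa\ge\frac12N^{\gamma_n}$, where*
$$\gamma_n=\max\{1-\log_52,\ 1-\log_n(2\log_2n)\}.$$
*In particular, $\gamma_n>0.569$ and $\gamma_n\to1$.*

*Proof.* Write points as $(x,y)\in\mathbf R^{n-1}\times\mathbf R$. A *realization* of a graph $G$ assigns to each vertex $i$ a hyperplane $\Pi_i=\{y=a_i(x)\}$ and a point $p_i=(x_i,y_i)$ on it. For $j\ne i$, we require $p_j$ to be strictly above $\Pi_i$ if $i,j$ are adjacent, and strictly below otherwise.

Suppose that near each $p_i$, the set $S$ coincides with a closed half-space bounded by $\Pi_i$. This holds for a suitable union of $|G|$ small disjoint simplices. We claim that
$$\kappa(S)\ge\frac{|G|}{\alpha(G)+\omega(G)},\tag{2.3}$$
where $\alpha$ and $\omega$ are the independence and clique numbers.

Write $S$ as a union of CoRD regions and fix their lists. Move each $p_i$ slightly within $\Pi_i$ so that it lies on no other hyperplane of these lists. It belongs to a Black cap $D_t$ of some list, but is not interior to that cap. Hence $\Pi_i=\partial H_j$ for some $j\le t$, and $p_i\in K_{j-1}$. Assign $i$ to this list, at position $j$.

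Distinct vertices assigned to one list have distinct positions. If $i$ has position $j$ and $i'$ a later one, then $p_{i'}\notin H_j$. So $i,i'$ are adjacent if $H_j$ is a lower half-space, and non-adjacent if it is an upper one. The vertices assigned to a list thus split into a clique and an independent set, proving (2.3).

Next, if $G$ and $G'$ are realizable in $\mathbf R^n$, so is the lexicographic product $G[G']$, in which each vertex of $G$ is replaced by a copy of $G'$. For the $i$th copy, apply to the realization of $G'$ the affine map
$$(x,y)\mapsto\big(x_i+\varepsilon x,\ a_i(x_i+\varepsilon x)+\varepsilon^2y\big).$$
It preserves "above". As $\varepsilon\to0$, the image points tend to $p_i$ and the image hyperplanes to $\Pi_i$, so small $\varepsilon$ gives a realization. Both $\alpha$ and $\omega$ are multiplicative under this product. Such products are standard in Ramsey theory, and Pach and Tardos [10] use recursive substitution in a related problem on straight cuts.

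(a) The tangents at $k$ points of $y=x^2$ realize the complete graph, and those of $y=-x^2$ realize the empty graph. Their product has $k^2$ vertices and $\alpha=\omega=k$. Now apply (2.3).

For small $\varepsilon$ the points have distinct abscissas. To get a simple polygon, take a short segment of each $\Pi_i$ around $p_i$ and join these segments from left to right. Close the path from below with three more edges.

(b) We realize the 5-cycle in $\mathbf R^3$. Let $p_1,\dots,p_4$ be the vertices of a tetrahedron and $p_0$ its centroid. Define affine functions by the following values, where the first column is the mean of the other four.

| | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
|---|---|---|---|---|---|
| $\ell_0$ | 0 | 10 | −1 | −10 | 1 |
| $\ell_1$ | 1/4 | 0 | 3 | −1 | −1 |
| $\ell_2$ | −1/4 | 1 | 0 | 1 | −3 |
| $\ell_3$ | −1/4 | −13 | 11 | 0 | 1 |
| $\ell_4$ | 1 | −1 | −1 | 6 | 0 |

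Off the diagonal, $\ell_i(p_j)$ is positive for $j\equiv i\pm1\pmod5$ and negative otherwise. The derivatives of the $\ell_i$ along the vector $2p_1+3p_2+p_3-6p_4$ are $1,14,21,1,1$, all positive. Taking this vector as the upward direction, the planes $\{\ell_i=0\}$ give a realization. It extends to every $n\ge3$ by adding horizontal coordinates.

The $t$th lexicographic power of the 5-cycle has $5^t$ vertices and $\alpha=\omega=2^t$. By (2.3), this gives the first exponent.

Finally, every graph on $n$ vertices is realizable in $\mathbf R^n$. Take affinely independent points in $\{y=0\}$, at which the values of each $a_i$ can be prescribed freely. By Erdős [3], some graph on $n$ vertices has $\alpha,\omega\le2\log_2n$. Its powers give the second exponent. ▮

### 2.5 *Example: the checkerboard*

Let $B_M$ be the union of the squares $[i,i+1]\times[j,j+1]$ with $0\le i,j<M$ and $i+j$ even. It needs at least $M^2/2$ convex pieces.

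**Theorem 3.** *There are absolute constants $c,C>0$ such that $cM^{2/3}\le\kappa(B_M)\le CM^{2/3}$ for all $M\ge1$.*

The upper bound uses Jarník's count of lattice points on convex curves [7]. The lower bound is related to the theorem of Har-Peled and Lidický [6] that the $M\times M$ grid has $\Theta(M^{4/3})$ convex layers, but it must hold for arbitrary nested convex sets.

*Proof. Upper bound.* Split the squares along parallel diagonals. Run the algorithm with $F^\vee=F$ in every round, omitting Rule 1. A $\prec$-chain of floor flags has at most three members, since there are only three slopes.

A $\prec$-chain of $h+1$ corner flags traces a convex or concave path in the board, of length at most $4M$. Its $h$ steps are lattice vectors, and by (2.1) no direction occurs more than twice. There are $O(R^2)$ nonzero lattice vectors of length at most $R$, so the path has length at least a constant times $h^{3/2}$. Thus each round has $O(M^{2/3})$ groups.

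*Lower bound.* Let $B_M$ be a union of $k$ CoRD regions. Fix one of their lists and a lattice point $v$ interior to the board. Among the sets $K_j$ with nonempty interior, take the last whose closure contains $v$, and call that closure $K(v)$. Let
$$\Omega(v)=\{e:\ |e|=1,\ \langle w-v,e\rangle\le0\text{ for all }w\in K(v)\}.$$
This is an arc, possibly empty.

We claim that the union of the $k$ arcs at $v$ has length at least $\pi/2$. Fix a Black square $Q$ at $v$, and let $V$ be the quadrant it spans there. Each Black cap with nonempty interior lies in one square. Consider those lying in $Q$ with $v$ in their closure. Their closures cover $Q$ near $v$. Let $D_j$ be one of them.

If $K_{j-1}\subset V$, then $K(v)\subset V$ and the claim follows. Otherwise $K_{j-1}$ has an interior point outside $V$. The open segment from $v$ to this point lies in the interior of $K_j$. Hence $K(v)\subset\overline{K_j}$ and $v\in\partial H_j$. Also $v$ is not interior to $K_{j-1}$, since $D_j$ contains no half-disc at $v$.

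Now take a line through $v$ and an interior point of $D_j$. One of its open rays lies in $H_j$, and the other misses $K_{j-1}$. So the line supports $K(v)$, and one of its normals is in $\Omega(v)$. All but finitely many lines through $v$ and the interior of $Q$ meet the interior of one of our caps. The claim follows.

Put $\delta=1/(4k)$, and trim $\delta$ from both ends of each arc. The union of the trimmed arcs at $v$ has length at least $\pi/2-1/2>1$.

Put $\tau=1/(32\pi\sqrt k)$. Call $e$ *good* if $|\langle z,e\rangle|\ge\tau$ for all $z\in\mathbf Z^2$ with $0<|z|\le\sqrt k$. The other directions have total length at most
$$\sum_{0<|z|\le\sqrt k}\frac{2\pi\tau}{|z|}\le16\pi\tau\sqrt k=\frac12.$$
So at each $v$, the trimmed arcs contain good directions of total length at least $1/2$.

Fix a list and a good $e$. Suppose $e$ lies in the trimmed arcs of two points $v\ne w$. The sets $K(\cdot)$ are nested, so we may assume $w\in K(v)$. Then $\langle v-w,e'\rangle\ge0$ for every $e'$ within angle $\delta$ of $e$, which gives
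$$\langle v-w,e\rangle\ge|v-w|\sin\delta.$$
If $|v-w|>\sqrt k$, the right side is at least $\tau$. If not, the left side is at least $\tau$ because $e$ is good. Thus $e$ lies in the trimmed arcs of at most $1+\sqrt2M/\tau\le2M/\tau$ points for this list.

Integrating over good $e$ and summing over the lists, we obtain
$$\frac{(M-1)^2}{2}\le2\pi k\cdot\frac{2M}{\tau}=128\pi^2Mk^{3/2}.$$
Together with $k\ge1$, this gives $k\ge cM^{2/3}$. ▮

## §3 Conclusions

Replacing convex pieces by possibly overlapping CoRD pieces lowers the worst-case number needed for a union of $N$ triangles from $N$ to order $\sqrt N$. For the checkerboard it lowers the number from order $M^2$ to order $M^{2/3}$. Each piece is one second-layer neuron, with weights computed directly as in [2].

We have not determined whether $O(\sqrt N)$ pieces still suffice when they must be disjoint, or when all of them must use polynomially many lines. The exact exponent in dimensions $n\ge3$ also remains open.
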